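\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{Distribution-free calibration guarantees for histogram binning\\ without identically distributed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{gr21} showed that histogram binning is calibrated even when one sample is used both to place the bins and to estimate their means. With $B$ bins of $m$ points and failure probability $\alpha$, their error bound is $\sqrt{\log(2B/\alpha)/(2m)}$. The proof rests on a Markov property of order statistics and needs i.i.d.\ data. We assume only independence: every point may have its own distribution, and calibration is measured under the pooled distribution. We show that their bound remains true, unchanged, once $m$ exceeds a universal constant. We also lower $\log(2B/\alpha)$ to $\log(B/\alpha)-\frac12\log\log(B/\alpha)+O(1)$ when $\log(B/\alpha)\le m^{1/4}$, which is optimal. A version with small explicit constants covers practical sample sizes. The main tool is an exact change-of-measure identity for an interval selected by order statistics, in which the whole effect of reusing the data is a $2\times2$ determinant.
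\end{abstract}

\tableofcontents

\section{Introduction}

A probabilistic classifier is calibrated if, among the points on which it predicts $r$, a fraction $r$ have label one \citep{dawid82}. In post-hoc calibration, we are given a fixed scoring function $g:\mathcal X\to[0,1]$ and a sample $\mathcal D_n=\{(X_i,Y_i)\}_{i\in[n]}$ with labels in $\{0,1\}$. A calibrator turns these into a new predictor $h$. Guarantees for $h$ usually assume that the sample is i.i.d. However, calibration sets are often stratified by label, assembled from several sites, or collected while the population drifts.

In this paper, the points $(X_i,Y_i)\sim P_i$ are independent, and $P_1,\dots,P_n$ are arbitrary and unknown. The test point $(X,Y)$ is independent of $\mathcal D_n$ and follows the \emph{pooled distribution}
\[
\bar P=\frac1n\sum_{i=1}^nP_i .
\]
The following definitions reduce to those of \citet{gr21} when $P_1=\dots=P_n$. In both, $\E[Y\mid h(X)]$ is computed with $h$ held fixed.

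\begin{definition}[Conditional calibration]
A calibrator is $(\varepsilon,\alpha)$-conditionally calibrated for independent data if, for all $g$ and $P_1,\dots,P_n$,
\[
\Pr\big(\forall r\in\mathrm{Range}(h),\ |\E[Y\mid h(X)=r]-r|\le\varepsilon\big)\ge1-\alpha .
\]
\end{definition}

\begin{definition}[Marginal calibration]
A calibrator is $(\varepsilon,\alpha)$-marginally calibrated for independent data if, for all $g$ and $P_1,\dots,P_n$,
\[
\Pr\big(|\E[Y\mid h(X)]-h(X)|\le\varepsilon\big)\ge1-\alpha .
\]
\end{definition}

The first probability is over $\mathcal D_n$, and the second is over $\mathcal D_n$ and $X$. Conditional calibration is the stronger property. It also bounds every $\ell_p$ expected calibration error, $(\E_X|\E[Y\mid h(X)]-h(X)|^p)^{1/p}$, by $\varepsilon$ with probability at least $1-\alpha$.

\begin{example}\label{ex:strata}
Suppose a population $P$ has $20\%$ positives, and the calibration set consists of exactly $0.2n$ random positives and $0.8n$ random negatives. This sample is not i.i.d., but it is independent and $\bar P=P$. The same is true of any proportionally stratified design with independent draws. For such designs the definitions above concern calibration on the population itself.
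\end{example}

\subsection{Prior work on binning}

Histogram binning \citep{ze01} cuts the sorted scores into $B$ groups of nearly equal size and predicts the average label of each group. Following \citet{gr21}, we call it UMD (uniform-mass binning with double dipping). The analyses of \citet{klm19} and \citet{gpr20} used separate samples for the bins and the averages. \citet[Theorem~3]{gr21} removed the split. For i.i.d.\ data with absolutely continuous scores and $n\ge2B$, they proved that UMD is $(\varepsilon_{\rm GR},\alpha)$-conditionally calibrated, where
\begin{equation}\label{eq:gr}
\varepsilon_{\rm GR}=\sqrt{\frac{\log(2B/\alpha)}{2m}},\qquad m=\lfloor n/B\rfloor-1 .
\end{equation}

Later work carried this bound to top-label calibration \citep{gr22} and combined it with a bound on the loss of sharpness \citep{ssh23}. Bounds on the expected calibration error were given for binning by \citet{ff24} and \citet{abb24}, and for isotonic regression by \citet{rbrs26}. These results concern i.i.d.\ samples. \citet{vh26} allow dependence among the pixels of an image, but return to sample splitting. We know of no counterpart of \eqref{eq:gr} for UMD when the points have different distributions.

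\subsection{Our contribution}

We weaken the hypothesis behind \eqref{eq:gr} and sharpen its conclusion. For arbitrary independent data, and with no change to the algorithm, we prove the following.
\begin{itemize}
\item The probability that some bin is off by more than $\varepsilon$ is at most $CB(x^{-1/2}+m^{-1/8})e^{-x}$, where $x=2m\varepsilon^2$ and $C$ is universal (Theorem~\ref{thm:main}). The i.i.d.\ bound behind \eqref{eq:gr} is $2Be^{-x}$.
\item The guarantee \eqref{eq:gr} holds as it stands for all $B$ and $\alpha$, once $m$ exceeds a universal constant $m_0$ (Corollary~\ref{cor:same}).
\item When $\alpha\le1/2$ and $\log(B/\alpha)\le m^{1/4}$, the smallest valid $\varepsilon$ satisfies $2m\varepsilon^2=\log(B/\alpha)-\frac12\log\log(B/\alpha)+O(1)$ (Corollary~\ref{cor:optimal}). The lower bound uses i.i.d.\ data, so heterogeneity costs nothing to this order.
\item If $\alpha\le B/8$, the explicit value $\varepsilon=\sqrt{\log(3B/\alpha)/(2m)}+2/m$ is valid whenever its first term is at most $0.15$ (Theorem~\ref{thm:explicit}).
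\end{itemize}
We have not computed $C$ or $m_0$, so the last result is the one meant for numerical use. For i.i.d.\ data the factor $x^{-1/2}$ can be read off from classical binomial estimates. The difficulty here is that the bin totals are no longer binomial.

In place of the Markov property we use an identity (Lemma~\ref{lem:identity}) that we have not found in the literature. It is in the spirit of other change-of-measure formulas in which a data-dependent shift or tilt produces a determinant \citep{ramer74,skovgaard90}. We combine it with three known ideas: the method of mixtures \citep{robbins70}, the use of anti-concentration under a tilted law to recover the factor missing from Hoeffding's inequality \citep{talagrand95}, and Fourier bounds on concentration functions \citep{esseen68}.

\textbf{Organization.} Section~\ref{sec:obstacles} shows what goes wrong outside the i.i.d.\ setting. Section~\ref{sec:analysis} states the lemmas and main results, and Section~\ref{sec:numbers} evaluates the explicit bound. All proofs are in Appendix~\ref{app:proofs}.

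\section{The existing analysis does not extend beyond i.i.d.\ data}\label{sec:obstacles}

For i.i.d.\ data, given the bin boundaries, the labels in a bin are independent coin flips whose bias is the population mean of that bin. This is the fact that gives \eqref{eq:gr}. It fails for independent data, where a bin average need not even be unbiased.

\begin{example}
Let $g(X_i)$ be uniform on $[(i-1)/n,i/n]$, so that point $i$ has rank $i$. Fix an interior bin. Give label one to the points strictly inside it and label zero to all others. The bin average is always $1$. The pooled mean of the bin is almost surely smaller, because the bin overlaps the supports of its two boundary points.
\end{example}

Conditioning on all the scores does not help either: in Example~\ref{ex:strata}, no randomness is left after doing so. A union bound over a fine family of intervals is valid, but it replaces $\log B$ by a multiple of $\log n$.

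One might hope that any sampling scheme that is safe for fixed bins is also safe for UMD. The next example, a form of the binary-search attack of \citet{by20}, shows that independence cannot simply be dropped.

\begin{example}\label{ex:dependent}
Let the $Y_i$ be fair coins and the $U_i$ be uniform on $[0,1]$, all independent. Set
\[
g(X_i)=\tfrac12+\sum_{j<i}(1-2Y_j)3^{-j}+3^{-n-1}U_i .
\]
Each $Y_i$ is fair given its score and the past. Thus the centered labels in a fixed bin form a martingale difference sequence, and every bin has pooled mean $1/2$. However, all later scores lie above $g(X_i)$ if $Y_i=0$, and below it if $Y_i=1$. Sorting by score therefore puts all zeros before all ones. All but at most one of the bins of UMD predict $0$ or $1$, and have calibration error $1/2$.
\end{example}

\section{Distribution-free analysis of uniform-mass binning for independent data}\label{sec:analysis}

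Consider first a fixed interval of scores. Attach a weight to each point, multiply the weights of the points that land in the interval, and divide by the expected value of this product. The result has mean one, and Markov's inequality gives a Chernoff bound. If the interval is chosen by the data, the mean is in general no longer one. We show that a single extra factor, built from the two boundary points, restores it exactly. This factor is close to one when the weights are.

\textbf{Simplifying assumption.} In all statements about UMD, each $g(X_i)$ is assumed to have no atoms. The randomized version of UMD, recalled below, needs no such assumption.

\subsection{Key lemmas on order statistics}

Let $(S_i,V_i)_{i\in[n]}$ be independent pairs. Suppose each $S_i$ has a density on a compact interval, and each weight $V_i$ takes finitely many complex values, all with positive real part. For $s\le t$, define
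\[
D_i=1+\E[(V_i-1)\ind{s<S_i<t}],\qquad F_i=\frac{\Pr(S_i\le s)}{D_i},\qquad G_i=\frac{\Pr(S_i\ge t)}{D_i}.
\]
These are deterministic functions of $(s,t)$. The real part of $D_i$ is bounded away from zero.

\begin{lemma}\label{lem:identity}
Fix $1\le l<u\le n$. Let $j$ and $k$ be the random indices of the order statistics $S_{(l)}$ and $S_{(u)}$. Evaluate all $D_i,F_i,G_i$ at $(s,t)=(S_{(l)},S_{(u)})$, and put
\[
J=\det\begin{pmatrix}1+F_j(V_j-1)&F_k(V_k-1)\\ G_j(V_j-1)&1+G_k(V_k-1)\end{pmatrix}.
\]
Then
\begin{equation}\label{eq:identity}
\E\left[J\cdot\frac{\prod_{i:\,S_{(l)}<S_i<S_{(u)}}V_i}{\prod_{i=1}^nD_i}\right]=1 .
\end{equation}
If all the weights lie in $[e^{-\lambda},e^{\lambda}]$ for some $0\le\lambda\le0.6$, then $J\ge e^{-2\lambda}$.
\end{lemma}

To apply this, we write UMD as in \citet[Algorithm~1]{gr21}. Throughout, $n\ge2B$ and $m=\lfloor n/B\rfloor-1$.
\begin{enumerate}
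\item Sort the scores as $g_{(1)}<\dots<g_{(n)}$, and set $g_{(0)}=0$ and $g_{(n+1)}=1$.
\item Let $k_b=\lceil b(n+1)/B\rceil$. For $b\in[B]$, bin $b$ is $[g_{(k_{b-1})},g_{(k_b)})$.
\item On bin $b$, let $h$ predict the average $\hP_b$ of the labels whose ranks are strictly between $k_{b-1}$ and $k_b$.
\end{enumerate}
Bin $b$ averages $N_b=k_b-k_{b-1}-1\in\{m,m+1\}$ labels. Let $\Pi_b$ be the mean of $Y$ under $\bar P$, given that $g(X)$ lies in bin $b$. It is random because the bin is.

The weights that a Chernoff bound calls for depend on $\Pi_b$, while Lemma~\ref{lem:identity} needs weights that do not depend on the bin. Averaging over a one-parameter family of weights resolves this, essentially at the cost of a factor $\sqrt2$.

\begin{lemma}\label{lem:mgf}
For independent data, every $b\in[B]$ and every $|\tau|\le0.3$,
\[
\E\exp\big(2\tau N_b(\hP_b-\Pi_b)\big)\le e^{4|\tau|}\big(2+\sqrt2\,e^{N_b\tau^2/2}\big).
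\]
\end{lemma}

\subsection{Main results}

For each $r\in\mathrm{Range}(h)$, the value $\E[Y\mid h(X)=r]$ is a weighted average of the $\Pi_b$ over the bins with $\hP_b=r$. Conditional calibration therefore follows from a bound on $\max_b|\hP_b-\Pi_b|$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for independent data and every $\varepsilon>0$,
\[
\Pr\Big(\max_{b\in[B]}|\hP_b-\Pi_b|>\varepsilon\Big)\le CB\big(x^{-1/2}+m^{-1/8}\big)e^{-x},\qquad x=2m\varepsilon^2 .
\]
\end{theorem}

The proof uses Lemma~\ref{lem:identity} twice. With positive weights, it defines a tilted probability measure and gives the factor $e^{-x}$. With complex weights, it shows that a recentered bin total has an approximately Gaussian characteristic function under that measure. This total therefore cannot concentrate in a short window, which gives the prefactor.

\begin{corollary}\label{cor:same}
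There is a universal constant $m_0$ such that, whenever $m\ge m_0$, UMD is $(\varepsilon_{\rm GR},\alpha)$-conditionally calibrated for independent data, for every $B$ and every $\alpha\in(0,1)$.
\end{corollary}

\begin{corollary}\label{cor:optimal}
Let $\alpha\le1/2$ and $\Lambda=\log(B/\alpha)$. There is a universal constant $K$ such that UMD is $(\varepsilon,\alpha)$-conditionally calibrated for independent data with
\begin{equation}\label{eq:optimal}
\varepsilon=\sqrt{\frac{\Lambda-\frac12\log\min\{\Lambda,m^{1/4}\}+K}{2m}} .
\end{equation}
Conversely, suppose $\Lambda\le m^{1/4}$ and UMD is $(\varepsilon,\alpha)$-conditionally calibrated, even if only for i.i.d.\ data. Then $2m\varepsilon^2\ge\Lambda-\frac12\log\Lambda-K$.
\end{corollary}

The value \eqref{eq:optimal} is strictly smaller than $\varepsilon_{\rm GR}$ once $B/\alpha$ and $m$ exceed a universal constant.

We turn to explicit constants. Randomized UMD \citep[Algorithm~2]{gr21} has a parameter $\delta>0$. It replaces every calibration and test score by $(g(X)+\delta U)/(1+\delta)$, with a fresh uniform $U$, so that the scores have no atoms. It also moves each $\hP_b$ by at most $\delta$, so that the $B$ predictions are almost surely distinct.

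\begin{theorem}\label{thm:explicit}
Let $\alpha\in(0,1)$. The following hold for independent data.
\begin{enumerate}
\item[(a)] If $\varepsilon_0=\sqrt{\log(4B/\alpha)/(2m)}$ is at most $0.15$, then UMD is $(\varepsilon_0+2/m,\alpha)$-conditionally calibrated. If $\alpha\le B/8$, then $4B$ may be replaced by $3B$.
\item[(b)] If $\varepsilon_1=\sqrt{\log(6/\alpha)/(2m)}$ is at most $0.15$, then randomized UMD is $(\varepsilon_1+2/m+\delta,\alpha)$-marginally calibrated.
\end{enumerate}
\end{theorem}

All of our conditional guarantees are proved by bounding $\max_b|\hP_b-\Pi_b|$. They therefore hold for randomized UMD, with arbitrary scores, after adding $\delta$ to $\varepsilon$. The original method of \citet{ze01} includes one boundary label in each average. This moves $\hP_b$ by at most $1/(m+1)$, so the conditional guarantees hold for it after adding that amount.

\section{Numerical illustration}\label{sec:numbers}

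The table evaluates both formulas at $\alpha=0.1$, for the three choices of $(n,B)$ suggested by \citet{gr21}.
\begin{center}
\begin{tabular}{rrcc}
\hline
$n$&$B$&Bound \eqref{eq:gr}, i.i.d.\ data&Theorem~\ref{thm:explicit}(a), independent data\\
\hline
1000&5&0.108&0.122\\
5000&10&0.073&0.080\\
20000&22&0.058&0.062\\
\hline
\end{tabular}
\end{center}
With ten bins, Theorem~\ref{thm:explicit} certifies $(0.1,0.1)$-conditional calibration from $3250$ independent points. Formula \eqref{eq:gr} needs $2660$ i.i.d.\ points. For comparison, \citet{gr21} estimate that the sample-splitting analysis needs about $17500$ i.i.d.\ points.

\section{Conclusion}

Histogram binning can reuse its data safely under independence alone. Its worst-case conditional calibration error matches that of i.i.d.\ fair coins up to a constant inside the logarithm, in the range of Corollary~\ref{cor:optimal}. We do not know whether Corollary~\ref{cor:same} holds with $m_0=1$, or whether the term $m^{-1/8}$ can be removed from Theorem~\ref{thm:main}. Example~\ref{ex:dependent} rules out arbitrary dependence, but a version of Lemma~\ref{lem:identity} for clustered or negatively dependent samples may be possible.

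\appendix

\section{Proofs}\label{app:proofs}

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $H(r)=r-1-\log r\ge0$.

\subsection{Proof of Lemma~\ref{lem:identity}}

We write the expectation as an integral over a triangle, recognize the integrand as an exact differential form, and integrate along the boundary.

Let $[s_0,s_1]$ contain the supports of all the $S_i$. Let $f_{i,v}$ be the sub-probability density of $S_i$ on the event $\{V_i=v\}$, and put $f_i=\sum_vf_{i,v}$ and $e_i=\sum_v(v-1)f_{i,v}$. For a set of indices $A$, consider the polynomial
\[
W_A(a,a')=\prod_{i\notin A}\big(1+F_i(a-1)+G_i(a'-1)\big).
\]
For $j\ne k$, let $p_{jk}=p_{kj}$ be the coefficient of $a^{l-1}(a')^{n-u}$ in $W_{\{j,k\}}$.

Fix $j,k$ and $s<t$. Consider the event that exactly $l-1$ of the other points lie below $s$ and exactly $n-u$ lie above $t$. Multiply its indicator by the weights of the other points that lie in $(s,t)$. Since $1-F_i-G_i=\E[V_i\ind{s<S_i<t}]/D_i$, this product has expectation $p_{jk}\prod_{i\ne j,k}D_i$. Summing over the identities, positions and weights of the two boundary points, the left side of \eqref{eq:identity} equals
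\begin{equation}\label{eq:triangle}
\iint_{s<t}\sum_{j\ne k}p_{jk}\,
\frac{(f_j(s)+F_je_j(s))(f_k(t)+G_ke_k(t))-G_jF_ke_j(s)e_k(t)}{D_jD_k}\,ds\,dt .
\end{equation}
Under $L^1$ convergence of the $f_{i,v}$, the functions $D_i^{-1},F_i,G_i$ converge uniformly, so \eqref{eq:triangle} converges. We may therefore assume that the $f_{i,v}$ are smooth. From $\partial_sD_i=-e_i(s)$ and $\partial_tD_i=e_i(t)$, we get
\begin{align*}
\partial_sF_j&=\frac{f_j(s)+F_je_j(s)}{D_j},&\partial_sG_j&=\frac{G_je_j(s)}{D_j},\\
\partial_tG_k&=-\frac{f_k(t)+G_ke_k(t)}{D_k},&\partial_tF_k&=-\frac{F_ke_k(t)}{D_k}.
\end{align*}
The integrand in \eqref{eq:triangle} is thus $\sum_{j\ne k}p_{jk}(-\partial_sF_j\,\partial_tG_k+\partial_sG_j\,\partial_tF_k)$. Exchanging $j$ and $k$ in the second term shows that \eqref{eq:triangle} is the integral of the $2$-form $-\sum_{j\ne k}p_{jk}\,dF_j\wedge dG_k$.

Let $Q_k$ be the sum, over $r\ge l$, of the coefficients of $a^r(a')^{n-u}$ in $W_{\{k\}}$. It is a polynomial in $(F_j,G_j)_{j\ne k}$. We have
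\[
\frac{\partial W_{\{k\}}}{\partial F_j}=(a-1)W_{\{j,k\}},\qquad
\frac{\partial W_{\{k\}}}{\partial G_j}=(a'-1)W_{\{j,k\}} .
\]
The first formula gives $\partial Q_k/\partial F_j=p_{jk}$ by telescoping. The second shows that $\partial Q_k/\partial G_j$ is symmetric in $j$ and $k$. Hence, for $\eta=-\sum_kQ_k\,dG_k$, the terms $dG_j\wedge dG_k$ in $d\eta$ cancel, and
\[
d\eta=-\sum_{j\ne k}p_{jk}\,dF_j\wedge dG_k .
\]

By Green's theorem, \eqref{eq:triangle} is the counterclockwise integral of $\eta$ around the triangle $\{s_0\le s\le t\le s_1\}$. On the side $t=s_1$, all $G_k$ vanish, so $\eta=0$. On the side $s=s_0$, all $F_i$ vanish, so $Q_k=0$ because $l\ge1$. The diagonal $s=t$ is traversed with $t$ increasing. On it, $D_i=1$ and $-dG_k=f_k(t)\,dt$. Also, $Q_k$ is the probability that exactly $n-u$ of the points other than $k$ exceed $t$, since the remaining $u-1\ge l$ then lie below $t$. So $\sum_kQ_kf_k$ is the density of $S_{(u)}$, which integrates to one. This proves \eqref{eq:identity}.

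For positive weights, $(F_j,G_j)$ and $(F_k,G_k)$ lie in the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The determinant $J$ is affine in each pair, so it is at least the minimum of its values at the vertices:
\[
J\ge\min\{1,\ V_j,\ V_k,\ V_jV_k,\ 1-(V_j-1)(V_k-1)\}.
\]
Let $r=e^\lambda$. The first four entries are at least $r^{-2}$, and the last is at least $1-(r-1)^2$. The inequality $1-(r-1)^2\ge r^{-2}$ is equivalent to $(r-1)(r^3-r^2-r-1)\le0$. This holds for $1\le r\le1.83$, and $e^{0.6}<1.83$. \qed

\subsection{Applying Lemma~\ref{lem:identity} to a bin}\label{app:setup}

Let $T(r)=\sum_i\Pr(g(X_i)\le r)$ and $S_i=T(g(X_i))$. Since the scores have no atoms, the laws of the $S_i$ add up to Lebesgue measure on $[0,n]$. In particular, each $S_i$ has a density. Almost surely, the transformation preserves the ranks and the bin of the test point, so we work with the $S_i$. The number of points in a fixed subinterval of $[0,n]$ is then a sum of independent Bernoulli variables whose mean is the length of the subinterval.

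To treat the first and last bins like the others, add two independent dummy points with weight $1$, uniform on $[-1,0]$ and on $[n,n+1]$. They have $D_i=1$ and serve only as boundaries. Sums over $i$ below run over the real points.

Fix a bin. Let $(s,t)$ be its interior within $[0,n]$, and write
\[
N=N_b,\quad L=t-s,\quad\sigma_i=2Y_i-1,\quad\hmu=2\hP_b-1,\quad\mu=2\Pi_b-1 .
\]
Let $\pi_i=\Pr(s<S_i<t)$ and $d_i=\E[\sigma_i\ind{s<S_i<t}]$. As with $D_i$, these are computed for a deterministic interval and then evaluated at the random bin. They satisfy $\sum_i\pi_i=L$ and $\sum_id_i=L\mu$.

For $\tau>0$ and $\rho>0$, put $\zeta=\tanh\tau$ and $\kappa=\tau/\zeta$, and use the weights
\[
V_i=v_\rho(\sigma_i),\qquad v_\rho(\sigma)=\frac{1+\zeta\sigma}{\rho}=\frac{e^{\tau\sigma}}{\rho\cosh\tau}.
\]
Define
\[
y=1+\zeta\mu,\qquad z=\frac{L}{N\kappa},\qquad\psi(\rho)=\log(\rho\cosh\tau)-\kappa(\rho-1).
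\]
Since $\tau\mu=\kappa(y-1)$, we have
\begin{equation}\label{eq:parts}
\log\prod_{i:\,s<S_i<t}V_i=N\tau(\hmu-\mu)-N\psi(\rho)+N\kappa(y-\rho),\qquad
\sum_i(D_i-1)=\frac{L(y-\rho)}{\rho}.
\end{equation}
Let $M_\rho$ be the random variable inside the expectation in \eqref{eq:identity}, so that $\E M_\rho=1$. Using $-\log D_i=H(D_i)-(D_i-1)$ and \eqref{eq:parts},
\begin{equation}\label{eq:M}
M_\rho=J\,\phi(\rho)\exp\Big(N\tau(\hmu-\mu)-N\psi(\rho)+\sum_iH(D_i)\Big),\qquad
\phi(\rho)=\exp\frac{N\kappa(\rho-y)(z-\rho)}{\rho}.
\end{equation}

We also need some properties of $\psi$. Rearranging its definition gives
\[
\psi(\rho)=\psi^*-H(\kappa\rho),\qquad\psi^*=\log\cosh\tau+H(\kappa).
\]
The function $\psi$ is concave and vanishes at $1\pm\zeta$, so its maximum $\psi^*$ is attained between these points. For $|\nu|\le1$, the value $\psi(1+\zeta\nu)=\log(\cosh\tau+\nu\sinh\tau)-\tau\nu$ is the centered cumulant generating function, at $\tau$, of a random sign with mean $\nu$. Its second derivative in $\tau$ is at most $1$, with equality at no more than one point. Hence $\psi^*<\tau^2/2$, as in the lemma of \citet{hoeffding63}. Since $\kappa=1+\tau^2/3+O(\tau^4)$, we have $\psi^*=\tau^2/2-\tau^4/36+O(\tau^6)$ as $\tau\to0$. By continuity,
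\begin{equation}\label{eq:psi}
\psi^*\le\tau^2/2-c\tau^4\qquad\text{for }0<\tau\le2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mgf}}

Flipping the labels if necessary, take $\tau>0$. Let $\rho_\pm=1\pm\zeta$. For $\rho\in[\rho_-,\rho_+]$ the weights lie in $[e^{-2\tau},e^{2\tau}]$, so $J\ge e^{-4\tau}$. By \eqref{eq:M},
\begin{equation}\label{eq:fixedrho}
\E\big[e^{N\tau(\hmu-\mu)}\phi(\rho)\big]\le e^{4\tau}e^{N\psi(\rho)}.
\end{equation}
Let $\gamma(d\rho)=\sqrt{N\kappa/(\pi\rho)}\,d\rho$. We claim that, for every outcome,
\begin{equation}\label{eq:cover}
\phi(\rho_-)+\phi(\rho_+)+\int_{\rho_-}^{\rho_+}\phi\,d\gamma\ge1 .
\end{equation}
Write $\phi(\rho)=\phi_*e^{-\theta(\rho)^2}$, where
\[
\theta(\rho)=\sqrt{N\kappa}\,\big(\sqrt\rho-\sqrt{yz/\rho}\,\big),\qquad
\phi_*=e^{N\kappa(\sqrt y-\sqrt z)^2}\ge1 .
\]
Thus $\phi$ is unimodal, with mode $\sqrt{yz}$. Suppose the mode is outside $[\rho_-,\rho_+]$. Then $\phi$ is monotone on this interval, which contains $y$, and \eqref{eq:cover} follows from $\phi(y)=1$.

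Suppose instead that the mode is inside. The classical integral $\int_0^\infty e^{-a(r-a'/r)^2}dr=\frac12\sqrt{\pi/a}$, valid for $a,a'>0$, gives $\int_0^\infty\phi\,d\gamma=\phi_*$. Since $\theta'(\rho)\ge\frac12\sqrt{N\kappa/\rho}$ and $\theta(\rho_+)\ge0$,
\[
\int_{\rho_+}^\infty\phi\,d\gamma\le\frac{2\phi_*}{\sqrt\pi}\int_{\theta(\rho_+)}^\infty e^{-r^2}dr\le\phi_*e^{-\theta(\rho_+)^2}=\phi(\rho_+).
\]
In the same way, $\int_0^{\rho_-}\phi\,d\gamma\le\phi(\rho_-)$. This proves \eqref{eq:cover}.

Combining \eqref{eq:fixedrho} and \eqref{eq:cover} with $\psi(\rho_\pm)=0$,
\[
\E e^{N\tau(\hmu-\mu)}\le e^{4\tau}\Big(2+e^{N\psi^*}\int_0^\infty e^{-NH(\kappa\rho)}\gamma(d\rho)\Big).
\]
After the substitution $r=N\kappa\rho$, the integral equals
\[
\frac{e^N\,\Gamma(N+\frac12)}{N^N\sqrt\pi}=\frac{e^N(2N)!}{(4N)^NN!}\le\sqrt2,
\]
because $k!\,e^k/k^{k+1/2}$ decreases in $k$. Finally, $\psi^*\le\tau^2/2$ and $\hmu-\mu=2(\hP_b-\Pi_b)$. \qed

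\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $\varepsilon\le1$, so that $x\le2m$. By enlarging $C$, we may then assume that $m$ exceeds any given universal constant. Flipping the labels, it suffices to treat upward deviations. Set $\tau=2\varepsilon$. Then an upward deviation means $\hmu-\mu>\tau$, and $N\tau^2/2\ge x$. We use repeatedly that $n\le B(m+2)$.

\medskip\noindent\textbf{Step 1: the case $\varepsilon>m^{-1/5}$.} Here the fourth-order term in \eqref{eq:psi} pays for a union bound.

A bin with $L>10m$ contains an interval of length $9m$ with integer endpoints and at most $m+1$ points. By the Chernoff bound, such an interval exists with probability at most
\[
n\exp\big(-(m+1)H(9m/(m+1))\big)\le ne^{-5m}\le CBm^{-1}e^{-x}.
\]

Now suppose that some bin $(s,t)$ has $L\le10m$ and $\hmu-\mu>\tau$. Among $m+1$ equally spaced points from $1-\zeta$ to $1+\zeta$, let $\rho$ be the smallest that is at least $y$. Then $v_\rho(-1)\le1\le v_\rho(1)\le e^4$. By \eqref{eq:parts} and \eqref{eq:psi},
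\[
\prod_{i:\,s<S_i<t}V_i\ge e^{x+cm^{1/5}-8},\qquad\sum_i(D_i-1)\le0 .
\]
Let $s'=\lfloor s\rfloor$ and $t'=\lceil t\rceil$. Define $v(r,1)=v_\rho(1)$ for $r\in(s',t')$, and $v(r,-1)=v_\rho(-1)$ for $r\in(s'+1,t'-1)$, and $v=1$ elsewhere. This function dominates the one that equals $v_\rho$ on the bin and $1$ off it, and the two differ on a set of scores of length at most $2$. Therefore
\[
\prod_iv(S_i,\sigma_i)\ge e^{x+cm^{1/5}-8},
\]
and $v$, regarded as a fixed function, satisfies $\sum_i\E[v(S_i,\sigma_i)-1]\le2e^4$.

Any fixed $v$ with the latter property has $\E\prod_iv(S_i,\sigma_i)\le\exp(2e^4)$, by independence. There are at most $Cnm^2$ possible triples $(s',t',\rho)$. By Markov's inequality and a union bound, such a bin exists with probability at most $Cnm^2e^{-x-cm^{1/5}}\le CBm^{-1}e^{-x}$.

\medskip\noindent\textbf{Step 2: localization when $\varepsilon\le m^{-1/5}$.} A bin with $L>1.05m$ contains an interval of length $1.04m$ with an integer left endpoint and at most $m+1$ points. A bin with $L<0.95m$ is contained in an interval of length $0.96m$ with an integer left endpoint and at least $m$ points. By Chernoff bounds, these events have total probability at most $Cne^{-cm}$. This is at most $CBm^{-1}e^{-x}$, because $x\le2m^{3/5}$.

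It remains to show, for a fixed bin, that the event
\[
A=\{w>0,\ |L/m-1|\le0.05\},\qquad\text{where }w=\hmu-\mu-\tau,
\]
has probability at most $C(x^{-1/2}+m^{-1/8})e^{-x}$. For $\rho$ in the grid $(1+N^{-1/2}\mathbb Z)\cap[0.9,1.1]$, let
\[
A_\rho=A\cap\{|\rho-(y+z)/2|\le N^{-1/2}\}.
\]
Since $m$ is large, $\tau$ is small. Hence these events cover $A$, and the weights $v_\rho$ lie in $[e^{-0.2},e^{0.2}]$. Fix $\rho$. By Lemma~\ref{lem:identity}, $J\ge e^{-0.4}$. So $M_\rho$ is positive and is the density of a probability measure $\Pr_\rho$, with expectation $\E_\rho$. Define
\[
\Xi=N\tau^4+N\tau w+N(\rho-1)^2+N(z-y)^2+\sum_i(D_i-1)^2 .
\]
On $A_\rho$ we have $(\rho-y)(z-\rho)\ge(z-y)^2/4-1/N$. Also, $H(r)\ge c(r-1)^2$ on $[1/2,2]$, and $(\rho-1)^2\le2(\kappa\rho-1)^2+C\tau^4$. Inserting these facts and \eqref{eq:psi} in \eqref{eq:M} gives
\begin{equation}\label{eq:lower}
\log M_\rho\ge x-C+c\,\Xi\qquad\text{on }A_\rho .
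\end{equation}

\medskip\noindent\textbf{Step 3: anti-concentration under $\Pr_\rho$.} Define $q_i$ by
\[
D_iq_i=\E[\sigma_iV_i\ind{s<S_i<t}]=(d_i+\zeta\pi_i)/\rho,
\]
evaluated at the random bin. Then $|q_i|\le1$. Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, independent of the data, and put
\[
R=N\hmu-\sum_iq_i\xi_i .
\]

For real $\omega$, apply Lemma~\ref{lem:identity} with the weights $V_i(1+\ii\omega\sigma_i)$, which have positive real part. The dummy weights stay equal to $1$. This multiplies $D_i$ by $1+\ii\omega q_i$. It multiplies the product of the weights in the bin by $(1+\omega^2)^{N/2}e^{\ii N\hmu\arctan\omega}$. Writing $J_\omega$ for the new determinant, we obtain
\[
\E_\rho\Big[\frac{J_\omega}{J}\,e^{\ii N\hmu\arctan\omega}\prod_i(1+\ii\omega q_i)^{-1}\Big]=(1+\omega^2)^{-N/2}.
\]
The product equals $\E_\xi\exp(-\ii\omega\sum_iq_i\xi_i)$, and has modulus at most one. For $|\omega|\le1$, each entry of the matrix defining $J$ is bounded and changes by at most $C|\omega|$, so $|J_\omega/J-1|\le C|\omega|$. Moreover, $|\arctan\omega-\omega|\le|\omega|^3/3$. Hence
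\[
|\E_\rho e^{\ii\omega R}|\le(1+\omega^2)^{-N/2}+C|\omega|+N|\omega|^3,
\]
and this is trivially true for $|\omega|>1$ as well. For any $r>0$, it follows that
\[
e^{-1/2}\,{\Pr}_\rho(|R|\le r)\le\E_\rho e^{-R^2/(2r^2)}
=\frac r{\sqrt{2\pi}}\int\E_\rho[e^{\ii\omega R}]\,e^{-r^2\omega^2/2}\,d\omega
\le C\Big(\frac r{\sqrt N}+\frac1r+\frac N{r^3}\Big).
\]
Using this with $\max\{r,N^{3/8}\}$ in place of $r$ yields
\begin{equation}\label{eq:anti}
{\Pr}_\rho(|R|\le r)\le C\big(r/\sqrt N+N^{-1/8}\big)\qquad\text{for all }r>0 .
\end{equation}

\medskip\noindent\textbf{Step 4: $\Xi$ controls $R$.} We show that
\begin{equation}\label{eq:control}
\tau\,\E_\xi|R|\le C(1+\Xi)\qquad\text{on }A_\rho .
\end{equation}
Decompose
\[
R=\Big(N\hmu-\sum_iD_iq_i\Big)+\sum_i(D_i-1)q_i+\sum_iq_i(1-\xi_i).
\]
From $D_i-1=(\pi_i+\zeta d_i)/\rho-\pi_i$, we get
\[
\zeta D_iq_i=(D_i-1)+\pi_i(\rho-1+\zeta^2)/\rho .
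\]
Since $\sum_i\pi_i^2\le L\le2N$, this gives $\zeta^2\sum_iq_i^2\le C\Xi$. By the Cauchy--Schwarz inequality,
\[
\zeta\Big|\sum_i(D_i-1)q_i\Big|\le C\Xi,\qquad
\zeta\,\E_\xi\Big|\sum_iq_i(1-\xi_i)\Big|\le C\sqrt\Xi .
\]
For the first term, $\sum_iD_iq_i=N\kappa z(\mu+\zeta)/\rho$, and so
\[
\zeta\Big(N\hmu-\sum_iD_iq_i\Big)=N\zeta w+N\zeta(\tau-\zeta)+N\Big(1-\frac{\kappa z}{\rho}\Big)(y-1+\zeta^2).
\]
The first two summands lie in $[0,\Xi]$. On $A_\rho$, both $|y-\rho|$ and $|z-\rho|$ are at most $|z-y|/2+N^{-1/2}$. Therefore $|1-\kappa z/\rho|$ and $|y-1+\zeta^2|$ are each at most
\[
C\big(|\rho-1|+|z-y|+\tau^2+N^{-1/2}\big)\le C\sqrt{(1+\Xi)/N}.
\]
Since $\tau\le2\zeta$, this proves \eqref{eq:control}.

\medskip\noindent\textbf{Step 5: summing up.} By \eqref{eq:lower},
\[
\Pr(A_\rho)=\E_\rho[M_\rho^{-1}\mathbf 1_{A_\rho}]\le Ce^{-x}\,\E_\rho[e^{-c\Xi}\mathbf 1_{A_\rho}].
\]
Split the exponent $c\Xi$ in half. In one half use $\Xi\ge N(\rho-1)^2$. In the other use \eqref{eq:control}, followed by Jensen's inequality in $\xi$. This gives
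\[
\Pr(A_\rho)\le Ce^{-x}e^{-cN(\rho-1)^2}\,\E_\rho e^{-c\tau|R|}.
\]
By \eqref{eq:anti} and $N\tau^2\ge2x$,
\[
\E_\rho e^{-c\tau|R|}=\int_0^\infty e^{-r}\,{\Pr}_\rho\big(|R|\le r/(c\tau)\big)\,dr\le C\big(x^{-1/2}+m^{-1/8}\big).
\]
The sum of $e^{-cN(\rho-1)^2}$ over the grid is at most $C$. This gives the required bound on $\Pr(A)$, and a union bound over the $B$ bins finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:same}}

Here $x=\log(2B/\alpha)$, and Theorem~\ref{thm:main} bounds the failure probability by $C(x^{-1/2}+m^{-1/8})\alpha/2$. This is at most $\alpha$ when $m$ is large and $x$ exceeds a universal constant $x_0$.

Otherwise $x\in[\log2,x_0]$ and $B\le e^{x_0}$, so $n\le Cm$. It suffices to show that, for large $m$, each bin fails with probability at most $2e^{-x}$. If this were false, there would be a sequence of counterexamples with $m\to\infty$ and $x\to x_\infty$. We show that along any sequence of instances and bins with these limits,
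\begin{equation}\label{eq:clt}
\limsup\Pr(|\hP_b-\Pi_b|>\varepsilon_{\rm GR})\le e^{-x_\infty},
\end{equation}
which is a contradiction.

Let $s^0=k_{b-1}$ and $t^0=\min\{k_b,n\}$, and let $\Pi^0$ be the pooled label mean on $(s^0,t^0)$. The number of points below $r\in[0,n]$ has mean $r$ and variance at most $n$. By Chebyshev's inequality, $s-s^0$ and $t-t^0$ are $O_P(\sqrt m)$. Hence $L-N=O_P(\sqrt m)$ and $\Pi_b-\Pi^0=O_P(m^{-1/2})$. Let $Z(r)$ be the sum $\sum_i(Y_i-\Pi^0)\ind{S_i\le r}$ minus its expectation. Then
\[
Z(t)-Z(s)=N(\hP_b-\Pi^0)-L(\Pi_b-\Pi^0)+O(1)=N(\hP_b-\Pi_b)+O_P(1).
\]

The process $Z$ is a combination, with bounded coefficients, of the centered counting processes of the two labels. Cover the $m^{0.6}$-neighborhood of $s^0$ by $O(m^{0.2})$ grid points at spacing $m^{0.4}$. The increment of either process from $s^0$ to a grid point has variance $O(m^{0.6})$, so the largest such increment is $O_P(m^{0.4})$. The counts are monotone and their means are $1$-Lipschitz, so the same bound holds between grid points. The same argument applies at $t^0$. Therefore
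\[
N(\hP_b-\Pi_b)=Z(t^0)-Z(s^0)+o_P(\sqrt m).
\]
The main term is a sum of independent, centered, bounded variables, with total variance at most $(t^0-s^0)\Pi^0(1-\Pi^0)\le(N+1)/4$. Pass to any subsequence on which the variance divided by $m$ converges. By Lindeberg's theorem, or Chebyshev's inequality if the limit is zero, $2\sqrt m(\hP_b-\Pi_b)$ converges to a centered normal law with variance at most one. Such a law puts mass at most $e^{-x_\infty}$ outside $(-\sqrt{2x_\infty},\sqrt{2x_\infty})$. This proves \eqref{eq:clt}. \qed

\subsection{Proof of Corollary~\ref{cor:optimal}}

Let $\Lambda'=\min\{\Lambda,m^{1/4}\}$ and $x=\Lambda-\frac12\log\Lambda'+K$. Then $x\ge\Lambda'/2$ and $m^{-1/8}\le(\Lambda')^{-1/2}$. Theorem~\ref{thm:main} bounds the failure probability by $3Ce^{-K}\alpha$, which is at most $\alpha$ for large $K$.

For the converse, let the data be i.i.d., with uniform scores and fair labels independent of the scores. Then $\E[Y\mid h(X)]=1/2$, and the $N_b\hP_b$ are independent $\mathrm{Bin}(N_b,1/2)$ variables. Put $x=\Lambda-\frac12\log\Lambda-K+1$. If $x<1$, the claim is trivial. Otherwise, for large $K$, both $\Lambda$ and $m\ge\Lambda^4$ are large, and $1\le x\le\Lambda\le m^{1/4}$. Let $\varepsilon'=\sqrt{x/(2m)}$.

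By Stirling's formula, $\mathrm{Bin}(N,1/2)$ gives mass at least $cN^{-1/2}e^{-2r^2/N}$ to each integer $N/2+r$ with $|r|\le N^{3/4}$. Summing over $N\varepsilon'<r\le N\varepsilon'+1/\varepsilon'$ gives
\[
\Pr(\hP_b-\tfrac12>\varepsilon')\ge cx^{-1/2}e^{-x}\ge ce^{K-1}\alpha/B\ge2\alpha/B
\]
for large $K$. So some bin has error greater than $\varepsilon'$ with probability at least $1-e^{-2\alpha}$, which exceeds $\alpha$ for $\alpha\le1/2$. Any valid $\varepsilon$ must therefore exceed $\varepsilon'$. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

Let $0<\varepsilon\le0.15$ and $x=2m\varepsilon^2$. Markov's inequality and Lemma~\ref{lem:mgf} with $\tau=\pm2\varepsilon$ give
\begin{equation}\label{eq:tail}
\Pr\big(|\hP_b-\Pi_b|\ge\varepsilon+2/m\big)
\le2e^{-N_b\tau^2}\big(2+\sqrt2e^{N_b\tau^2/2}\big)
\le2\big(\sqrt2+2e^{-x}\big)e^{-x}.
\end{equation}

For (a), take a union bound over the bins. With $e^{-x}=\alpha/(4B)$, the total is at most $(\sqrt2+\frac12)\alpha/2<\alpha$. With $e^{-x}=\alpha/(3B)$ and $\alpha\le B/8$, it is at most $\frac23(\sqrt2+\frac1{12})\alpha<\alpha$.

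For (b), take $\varepsilon=\varepsilon_1$, so that $e^{-x}=\alpha/6$, and work with the perturbed scores. Let $E_b$ be the event in \eqref{eq:tail}, and let $L_b$ be the length of bin $b$ on the scale of Appendix~\ref{app:setup}. Given the calibration data, the test point falls in bin $b$ with probability $L_b/n$. Since the predictions are distinct, the failure probability is at most $\E\sum_b(L_b/n)\mathbf 1_{E_b}$.

Let $L_0=\frac32(m+1)$, so that $BL_0/n\le3/2$, and use $L_b\le L_0+(L_b-L_0)_+$. The sum $\sum_b(L_b-L_0)_+$ is the measure of the set of $r\in[0,n-L_0]$ for which $(r,r+L_0)$ lies inside a single bin. Such an interval contains at most $m+1$ points. For each fixed $r$, the Chernoff bound shows that this has probability at most $e^{-(m+1)H(3/2)}$. This is at most $e^{-2x}$, because $H(3/2)>0.09\ge4\varepsilon_1^2$. By \eqref{eq:tail}, the failure probability is therefore at most
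\[
3\big(\sqrt2+2e^{-x}\big)e^{-x}+e^{-2x}=\frac{\alpha}{\sqrt2}+\frac{7\alpha^2}{36}<\alpha .
\]
\qed

\end{document}
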